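# Convergence of Adaptive Zeroth-Order Optimization via Gaussian Integration by Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive zeroth-order (ZO) optimizers rescale their random perturbations by a matrix that changes during training. The existing convergence proofs for two such optimizers, SWIZO and SWIZO\*, linearize the finite difference, evaluate Gaussian fourth moments, and carry the linearization error through every later estimate. We give a shorter proof that avoids all three steps. One lemma compares the ZO estimator with the stochastic gradient at the queried point, with no error term, and convergence follows by completing a square. The proof is self-contained and covers both optimizers at their original step sizes. It also lowers both constants, makes the $\mathcal O(\epsilon^2)$ term explicit, and requires a Lipschitz gradient only for the expected loss.

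## 1 Introduction

Zeroth-order methods replace gradients by differences of function values, which allows large models to be fine-tuned with forward passes alone (Malladi et al., 2023). HiZOO (Zhao et al., 2025) and the two SWIZO variants (Anonymous, 2026) also adapt the covariance of the perturbation. For smooth non-convex objectives, Theorems 1 and 2 of Anonymous (2026) bound the expected squared gradient norm of these variants by $\mathcal O(T^{-1/2})+\mathcal O(\epsilon^2)$, where $T$ is the number of steps and $\epsilon$ is the perturbation scale.

Although the guarantee resembles that of stochastic gradient descent (SGD), its proof takes five lemmas and two descent calculations. The estimator is compared with the gradient at the current iterate, so a Taylor remainder enters its mean, its second moment, and the descent inequality. Bounding this remainder explicitly involves sixth Gaussian moments. With mini-batches, it also requires smoothness of the sample losses, which is not among the stated assumptions.

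In this work, we compare the estimator with the gradient *at the point that is queried*. The comparison holds for every $\epsilon>0$ without a remainder, and $\epsilon$ enters the bound through a single use of the Lipschitz condition. Our contributions are:

- We show that the estimator has the same mean as a preconditioned stochastic gradient at the queried point, and we bound its second moment by a multiple of that gradient's second moment.
- We deduce both convergence theorems from one four-line calculation, with smaller constants and an explicit dependence on $\epsilon$.

## 2 Related Work

**Gaussian smoothing.** Nesterov & Spokoiny (2017) and Ghadimi & Lan (2013) view ZO descent as SGD on a smoothed objective and then transfer the guarantee to the original one. Dbouk et al. (2026) give a modular version of this argument for smooth sample losses. Our formula for the mean is the standard smoothing identity, an instance of Stein's identity (Stein, 1981), and the resulting bias bound $L\epsilon\sqrt d$ appears in Berahas et al. (2022). An adaptive covariance changes the smoothed objective at every step, so we work with the original loss throughout.

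**Analyses by linearization.** Anonymous (2026) adapts the proof of Zhao et al. (2025), which combines a Taylor expansion with a formula for products of Gaussian quadratic forms (Magnus, 1978). Peng et al. (2026, Lemma B.11) bound two-point remainders explicitly through a sixth moment. Ajalloeian & Stich (2020) treat ZO descent as biased SGD, importing the moment bounds of Nesterov & Spokoiny (2017). Completing the square in the descent step is a standard device from such analyses of biased gradients.

**Functional inequalities.** Shamir (2017) bounds central differences by concentration on the sphere. The closest idea to ours is that of Akhavan et al. (2023, Lemma 7), who apply the spherical Poincaré inequality to the central difference. Gaussian directions have random length, which we handle by the integration by parts behind the Gaussian Hardy inequality (see Oleszkiewicz & Pietruska-Pałuba, 2011, Remark 3.1). Our Poincaré step is the rotation argument of Maurey and Pisier (Pisier, 1986). Both arguments are classical, and we write them out in full. Our contribution is to combine them into a comparison for preconditioned stochastic estimators that can be inserted directly into the descent inequality.

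## 3 Methods

We first put both optimizers in one form. Let $\mathcal L:\mathbb R^d\to\mathbb R$ be the objective, $\mathcal L(\cdot\,;\xi)$ the loss on a sample or mini-batch $\xi$, and $M_t$ the adaptive matrix. Starting from a fixed $\theta_1$, the iteration is $\theta_{t+1}=\theta_t-\eta g_t$, where

$$
g_t=\frac1n\sum_{i=1}^n\frac{\mathcal L(\theta_t+\epsilon A_tz_{t,i};\xi_t)-\mathcal L(\theta_t-\epsilon A_tz_{t,i};\xi_t)}{2\epsilon}\,C_tz_{t,i},
\qquad A_t=M_t^{1/2}. \tag{1}
$$

The directions $z_{t,i}\sim\mathcal N(0,I)$ and the sample $\xi_t$ are independent of each other and of the past. Exact function evaluation is the special case $\mathcal L(\cdot\,;\xi)=\mathcal L$. The variants differ only in $C_t$:

| Variant | $C_t$ | $P_t:=C_tA_t$ | $\operatorname{tr}(C_t^2)$ |
|---|---|---|---|
| SWIZO | $M_t^{1/2}$ | $M_t$ | $\operatorname{tr}(M_t)$ |
| SWIZO\* | $M_t^{-1/2}$ | $I$ | $\operatorname{tr}(M_t^{-1})$ |

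Section 3.1 describes the comparison behind the proof, and Section 3.2 states the guarantees. We write $\|v\|_P^2=v^\top Pv$.

### 3.1 Comparison with the Gradient at the Queried Point

Fix an iteration and drop its index. For one direction $z$ and one sample $\xi$, define

$$
\delta(z)=\frac{\mathcal L(\theta+\epsilon Az;\xi)-\mathcal L(\theta-\epsilon Az;\xi)}{2\epsilon},\qquad
g=\delta(z)\,Cz,\qquad
w(z)=\nabla\mathcal L(\theta+\epsilon Az;\xi). \tag{2}
$$

Differentiating $\delta$ with respect to the direction cancels the factor $1/\epsilon$:

$$
\nabla\delta(z)=\tfrac12A\big(w(z)+w(-z)\big). \tag{3}
$$

Under a Gaussian expectation, integration by parts turns the factor $z$ in $g$ into exactly this derivative. This leads to Lemma 1 in Appendix A, which states, with $w=w(z)$, that

$$
\mathbb E[g]=P\,\mathbb E[w],\qquad \mathbb E\|g\|^2\le5\big(\operatorname{tr}(C^2)+2\big)\,\mathbb E\|w\|_P^2 .
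$$

After this comparison, the iteration can be analyzed like first-order SGD.

### 3.2 Convergence Analysis

We work in the setting of Anonymous (2026).

**Assumption 1 (Adaptive state).** *The matrix $M_t$ is diagonal, is determined before the draws of step $t$, and satisfies $\beta_\ell I\preceq M_t\preceq I$ for a constant $\beta_\ell>0$.*

These are the bounds that damping provides for $M_t=(\Sigma_t+\lambda_tI)^{-1}$. The rule that produces $\Sigma_t$ plays no role. As in the original theorems, the query and the update use the same $M_t$. In both variants, $M_t\preceq P_t\preceq I$.

**Assumption 2 (Smoothness).** *The objective is $L$-smooth, meaning that $\nabla\mathcal L$ is $L$-Lipschitz, and $\Delta:=\mathcal L(\theta_1)-\inf\mathcal L$ is finite.* In particular,

$$
\mathcal L(\theta+u)\le\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),u\rangle+\tfrac L2\|u\|^2. \tag{4}
$$

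**Assumption 3 (Gradient noise).** *The sample losses are differentiable. At every $\theta$, the gradient $\nabla\mathcal L(\theta;\xi)$ has mean $\nabla\mathcal L(\theta)$ and satisfies $\mathbb E\|\nabla\mathcal L(\theta;\xi)-\nabla\mathcal L(\theta)\|^2\le\sigma^2$.*

Below, $\epsilon>0$ and $n,T\ge1$ are arbitrary, and $j$ is uniform on $\{1,\dots,T\}$ and independent of the run.

**Theorem 1.** *Under Assumptions 1–3, let $K$ be a constant with $\max_{t\le T}(\operatorname{tr}(M_t)+2)\le K$ almost surely. Then SWIZO with $\eta=1/(8\sqrt T LK)$ satisfies*

$$
\mathbb E\|\nabla\mathcal L(\theta_j)\|^2\le\frac{16LK\Delta}{\sqrt T\,\beta_\ell}+\frac{5\sigma^2}{8\sqrt T\,\beta_\ell}+\frac{L^2d\,\epsilon^2}{\beta_\ell}. \tag{5}
$$

**Theorem 2.** *Under Assumptions 1–3, let $K$ be a constant with $\max_{t\le T}(\operatorname{tr}(M_t^{-1})+2)\le K$ almost surely. Then SWIZO\* with $\eta=1/(8\sqrt T LK)$ satisfies*

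$$
\mathbb E\|\nabla\mathcal L(\theta_j)\|^2\le\frac{16LK\Delta}{\sqrt T}+\frac{5\sigma^2}{8\sqrt T}+L^2d\,\epsilon^2. \tag{6}
$$

Appendix A proves both theorems. They imply the original bounds, which have $32$ in place of $16$, $1$ in place of $5/8$, and an unspecified $\mathcal O(\epsilon^2)$ as the last term. Choosing $\epsilon=\mathcal O(T^{-1/4})$ gives stationarity at rate $T^{-1/2}$.

The original statements take $K$ equal to the maximum. Their proofs treat $\eta$ as deterministic, so for random $M_t$ that maximum is an almost sure bound, as written here. With the original initialization $M_1=I$, the maximum in Theorem 1 equals $d+2$ on every run.

## 4 Results

This section compares the two proofs and examines the smoothness assumption.

### 4.1 Comparison of Proofs

Table 1: Ingredients used to prove Theorems 1 and 2.

| | Anonymous (2026) | This work |
|---|---|---|
| Lemmas | Five, two of them quoted | One, proved in full |
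| Main tools | Taylor expansion, quadratic-form moments | Integration by parts, integration along an arc |
| Gaussian moments evaluated | Fourth (sixth for explicit remainders) | Second |
| Errors in $\epsilon$ | In the mean, second moment and descent | One Lipschitz estimate |
| Smooth sample losses | Used implicitly with mini-batches | Not needed |

Treating both variants together is a matter of notation. The substantive saving is that both conclusions of Lemma 1 involve the same vector $w$ and have no additive error. The linear and quadratic terms of (4) therefore combine into one square, and the perturbation error is estimated only once.

### 4.2 Ablation of Assumptions

**Smoothness of the sample losses.** Assumptions 1–3 do not justify a uniform Taylor expansion of the sample losses. Take $d=1$, $M=1$, $\mathcal L=0$ and $\mathcal L(\theta;\xi)=\xi\sigma\int_0^\theta\cos(r^2)\,dr$, where $\sigma>0$ and $\xi$ is a uniform sign. At $\theta=\sqrt{2\pi m}$, for integers $m\ge1$, the linearization of $\delta(z)$ is $\xi\sigma z$. Yet $\delta(z)\to0$ as $m\to\infty$ for every fixed $\epsilon$ and $z$, because the integral converges at infinity. Our proof covers such losses.

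**Smoothness of the objective.** Anonymous (2026) assumes $L$-smoothness and displays only its consequence (4), while the Taylor expansion in that proof needs control from both sides. We use the standard meaning of the term. Appendix B shows that (4) alone cannot control the constant in $\mathcal O(\epsilon^2)$. If (4) holds with $L$ and the gradient has a larger Lipschitz constant $L'$, our proof gives (5) and (6) with $L'$ replacing $L$ in the last term only.

## 5 Conclusion

We proved the convergence guarantees of SWIZO and SWIZO\* by comparing the finite-difference estimator with the stochastic gradient at the queried point. This removes the Taylor remainders and the higher Gaussian moment formulas, leaving one lemma and one descent calculation. The argument applies to any rule for adapting the perturbations that satisfies Assumption 1.

## AI Use Statement

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

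## A Proof of Theorems 1 and 2

In both theorems, $\operatorname{tr}(C_t^2)+2\le K$ and $5LK\eta\le1$.

*Proof.* Condition on the history before step $t$ and use the notation (2). The estimator $g_t$ averages $n$ vectors distributed as $g$, so $\mathbb E[g_t]=\mathbb E[g]$ and, by convexity, $\mathbb E\|g_t\|^2\le\mathbb E\|g\|^2$.

Let $a=\nabla\mathcal L(\theta)$ and $b=\nabla\mathcal L(\theta+\epsilon Az)$. Assumption 3 and $P\preceq I$ give $\mathbb E[w\mid z]=b$ and $\mathbb E\|w\|_P^2\le\mathbb E\|b\|_P^2+\sigma^2$. Hence

$$
\begin{aligned}
\mathbb E[\mathcal L(\theta-\eta g_t)]-\mathcal L(\theta)
&\le-\eta\langle a,\mathbb E[g]\rangle+\tfrac12L\eta^2\,\mathbb E\|g\|^2\\
&\le-\eta\,\mathbb E\langle a,Pb\rangle+\tfrac52LK\eta^2\big(\mathbb E\|b\|_P^2+\sigma^2\big)\\
&\le\tfrac\eta2\big(\mathbb E\|b-a\|_P^2-\|a\|_P^2+5LK\eta\sigma^2\big)\\
&\le\tfrac\eta2\big(L^2d\,\epsilon^2-\|a\|_P^2+5LK\eta\sigma^2\big).
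\end{aligned}
$$

The first line uses (4), and the second uses Lemma 1 below. The third uses $5LK\eta\le1$ and completes the square. The fourth uses $\|b-a\|_P\le L\epsilon\|z\|$.

Now take total expectations, which are finite by induction on $t$ because $\mathcal L$ is bounded below. Summing over $t$ gives

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(\theta_t)\|_{P_t}^2\le\frac{2\Delta}{\eta T}+5LK\eta\sigma^2+L^2d\,\epsilon^2. \tag{7}
$$

Substitute $\eta=1/(8\sqrt TLK)$. Then $P_t=M_t\succeq\beta_\ell I$ gives (5), and $P_t=I$ gives (6). $\square$

**Lemma 1.** *Let $A$ and $C$ be positive diagonal matrices such that $P=CA$ satisfies $A^2\preceq P\preceq I$. Under Assumptions 2 and 3, the quantities in (2) satisfy*

$$
\mathbb E[g]=P\,\mathbb E[w],\qquad \mathbb E\|g\|^2\le5\big(\operatorname{tr}(C^2)+2\big)\,\mathbb E\|w\|_P^2 .
$$

*Proof.* The Gaussian density $\gamma$ satisfies $\partial_k\gamma=-z_k\gamma$. Integration by parts therefore gives

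$$
\mathbb E[z_k\psi(z)]=\mathbb E[\partial_k\psi(z)] \tag{8}
$$

for differentiable $\psi$ whenever both integrands are integrable. The remark below checks integrability.

Put $v=C\nabla\delta(z)$, which equals $\frac12P(w(z)+w(-z))$ by (3). Taking $\psi=\delta$ in (8) and using the symmetry of $z$ gives $\mathbb E[g]=\mathbb E[v]=P\,\mathbb E[w]$.

Next take $\psi=z_k\delta^2$, multiply by $C_{kk}^2$, and sum over $k$:

$$
\mathbb E\|g\|^2=\operatorname{tr}(C^2)\,\mathbb E[\delta^2]+2\,\mathbb E\langle g,v\rangle .
$$

We have $2\langle g,v\rangle\le\frac12\|g\|^2+2\|v\|^2$. By convexity and symmetry, $\mathbb E\|v\|^2\le\mathbb E\|Pw\|^2\le\mathbb E\|w\|_P^2$. Thus

$$
\mathbb E\|g\|^2\le2\operatorname{tr}(C^2)\,\mathbb E[\delta^2]+4\,\mathbb E\|w\|_P^2. \tag{9}
$$

To bound $\mathbb E[\delta^2]$, draw $z'\sim\mathcal N(0,I)$ independently of $(z,\xi)$, and join $-z$ to $z$ by the arc $x_s=z\sin s+z'\cos s$, $|s|\le\pi/2$. For each $s$, the position $x_s$ and the velocity $\dot x_s=z\cos s-z'\sin s$ are independent standard Gaussian vectors, so $\mathbb E\langle Aw(x_s),\dot x_s\rangle^2=\mathbb E\|Aw\|^2$. The fundamental theorem of calculus and Cauchy–Schwarz give

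$$
\mathbb E[\delta^2]=\mathbb E\left[\left(\frac12\int_{-\pi/2}^{\pi/2}\langle Aw(x_s),\dot x_s\rangle\,ds\right)^{2}\right]\le\frac{\pi^2}4\,\mathbb E\|Aw\|^2\le\frac{\pi^2}4\,\mathbb E\|w\|_P^2 .
$$

Insert this into (9) and use $\pi^2/2<5$. $\square$

**Remark (Integrability).** Assumptions 2 and 3 give $\mathbb E_\xi\|w(z)\|^2\le(\|\nabla\mathcal L(\theta)\|+L\epsilon\|z\|)^2+\sigma^2$. Since $\delta(z)=\frac12\int_{-1}^1\langle Aw(rz),z\rangle\,dr$, the quantity $\mathbb E_\xi[\delta(z)^2]$ also grows at most polynomially in $z$. All expectations above are therefore finite, and (8) applies for almost every $\xi$.

The sample gradients need not be continuous. The same bounds make them almost surely integrable along the paths used, and the fundamental theorem of calculus holds for any everywhere differentiable function on an interval whose derivative is integrable (Rudin, 1987, Theorem 7.21).

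## B Further Ablation

**The upper bound (4) alone.** This example concerns the meaning of Assumption 2 and is not used in the proof. Take $d=n=1$, $M_t=1$ and exact evaluations. For $0<h<1/2$, set

$$
r(\theta)=\sqrt{\theta^2+h^2},\qquad \mathcal L_h(\theta)=\tfrac12\max\{1-r(\theta),0\}^2,\qquad\theta_1=h .
$$

The function $\mathcal L_h$ is continuously differentiable. Its second derivative is $(r')^2-(1-r)r''\le1$ where $r<1$, and zero where $r>1$. So (4) holds with $L=1$ for every $h$, while $K=3$ and $\Delta\le1/2$.

The function $\mathcal L_h$ is also even, $1$-Lipschitz, and nonincreasing on $[0,\infty)$. For $\theta>0$, these properties give $0\le-g\le\theta|z|/\epsilon$. Consequently,

$$
h\le\theta_t\le h\prod_{s<t}\big(1+\eta|z_{s,1}|/\epsilon\big).
$$

Fix $T$ and $\epsilon$, and let $h\to0$ with the same Gaussian draws. Then $r(\theta_t)\to0$ almost surely, and $\theta_t/r(\theta_t)\ge1/\sqrt2$. Since $\mathcal L_h'(\theta)=-(1-r)\theta/r$ where $r<1$, Fatou's lemma gives

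$$
\liminf_{h\to0}\mathbb E|\mathcal L_h'(\theta_j)|^2\ge\tfrac12 .
$$

If the constant $c$ in $\mathcal O(\epsilon^2)$ were independent of $h$, the original bound would be at most $48/\sqrt T+c\,\epsilon^2$, which is below $1/2$ for large $T$ and small $\epsilon$. That constant must therefore depend on regularity beyond (4), such as the Lipschitz constant in Assumption 2.
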